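\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{The Non-Uniqueness of Nonnegative Matrix Factorizations of Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniqueness theory of nonnegative matrix factorization (NMF) concerns exact factorizations, while applications minimize a loss. We describe the non-uniqueness of the minimizers for almost every data matrix, at every rank, without assuming a generative model. The fitted matrix and all its submatrices have nonnegative rank equal to their rank, so two of the three known types of non-identifiability have probability zero. The remaining type is governed by two linear spaces computed from one solution and its residual. Their intersection yields an exact test for nearby alternate solutions, and their sum constrains all alternate solutions, however distant. This gives certificates of global uniqueness by linear algebra, and a second certificate uses the zeros of one factor alone. As a consequence, arbitrarily small noise and enough samples can make the NMF of a highly non-identifiable model unique.
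\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix $X\in\R^{M\times N}$ by a product $S=WH$ of nonnegative matrices with inner dimension $R$. The columns of $W$ are then read as the parts from which the data are assembled \citep{Lee}. Such a reading presumes that the data determine the factors.

In general they do not, and a large literature asks when they do. For an exact factorization there are sufficient conditions based on separability or on well-scattered factors \citep{Donoho,Laurberg,Gillis,Huang}, conditions for individual parts \citep{GR}, and a theory of local rigidity \citep{KK}. \citet{PDV} study the failures instead, and sort them into three types according to whether the competing factors span the same subspace.

However, measured data rarely factor exactly. The matrix whose factorizations matter is then the fitted matrix $S$, and we are not free to make assumptions about it. We cannot even assume that $S$ is a typical matrix of nonnegative rank $R$, because fitting lands on the boundary of that set with positive probability \citep{KRS}. The product $S$ is known to be unique for almost every $X$ \citep{QCL}, but this says nothing about its factors. \citet{PDV} leave the solution space of approximate NMF to future work. \citet{KK} propose finding sufficient conditions for global uniqueness through an analogue of the stress matrix of rigidity theory.

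In this paper, we address both problems for generic data. We prove that non-identifiability of Types II and III has probability zero. For Type I, we show that the residual of the fit serves as a stress matrix. It decides exactly when a solution can be deformed, and it gives a linear-algebraic certificate that no other solution exists anywhere. We also show that $R$ suitably placed zeros in each column of $W$ force uniqueness, with no condition on $H$, and that $R-1$ do not. Finally, we prove that for a broad class of distributions the NMF of a large sample is unique almost surely.

\section{Brief Review of Uniqueness in NMF}\label{sec:review}

Write $[n]=\{1,\dots,n\}$, and let $C[I,J]$ be the submatrix of $C$ on rows $I$ and columns $J$. Null vectors of submatrices are padded with zeros when needed. Fix $R\le\min\{M,N\}$. We denote the columns of $W$ by $w_k$ and the rows of $H$ by $h_k^T$, and we put
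\[
A_k=\supp w_k,\qquad B_k=\supp h_k .
\]
The NMF problem is to minimize
\begin{align}\label{eq:nmf}
f_X(\theta)=L(X,WH)\quad\text{over}\quad\theta=(W,H)\in\R_+^{M\times R}\times\R_+^{R\times N}.
\end{align}
The loss $L$ is the Frobenius, Kullback--Leibler or Itakura--Saito loss. That is, $L(X,S)$ is the sum over all entries of
\[
\tfrac12(x-s)^2,\qquad x\log\tfrac xs-x+s,\qquad\text{or}\qquad \tfrac xs-\log\tfrac xs-1 .
\]
In the last two cases $X$ and $S$ are required to be positive. A \emph{solution} is a global minimizer of \eqref{eq:nmf}. The NMF is \emph{unique} if any two solutions are related by $(W,H)\mapsto(WQ,Q^{-1}H)$ with $Q$ monomial. A pair $(W,H)$ is \emph{locally unique} if all nearby nonnegative factorizations of $WH$ arise in this way with $Q$ diagonal.

In the classification of \citet{PDV}, two factorizations of $S$ exhibit \emph{Type I} non-identifiability if they differ by an invertible $R\times R$ matrix $Q$. They exhibit \emph{Type II} if their left factors span different subspaces, as happens for the Swimmer data set. \emph{Type III} combines the two. Types II and III require $\rank(S)<R$, and their nontrivial instances have nonnegative rank $\rank_+(S)>\rank(S)$.

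The following two results are the closest to ours. Neither is used in our proofs.

\begin{thm}\citep{QCL}
For the Frobenius loss and almost every nonnegative $X$, all solutions have the same product.
\end{thm}

\begin{thm}\citep{KK}
Let $WH$ have rank $R$. Suppose that the only matrices $D$ with $W+tWD\ge0$ and $H-tDH\ge0$ for all small $t>0$ are diagonal. Then $(W,H)$ is locally unique. The converse is false.
\end{thm}

Our method has two further precedents. The principle that genericity forces competing configurations to share their stresses comes from the rigidity of bar frameworks \citep{Connelly,GHT}. There the configuration itself is generic, while here only the data are. Second, strict complementarity and quadratic growth are known to hold in semialgebraic optimization after a generic linear function of the parameters is added to the objective \citep{DIL}. Such a term breaks every tie between factorizations of the same product. A perturbation of $X$ breaks none of them, so those results do not apply here.

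The one external tool we need is cell decomposition. A set is \emph{definable} if it is described by a first-order formula over $\R$ in $+$, $\times$, $<$, $\exp$ and real constants. A \emph{$C^2$ cell} is built one coordinate at a time. At each step it is the graph of a definable $C^2$ function on the previous cell, or the open band between two such functions, where $\pm\infty$ are allowed.

\begin{thm}\label{thm:cells}\citep{Wilkie,vdD}
Given finitely many definable subsets of $\R^n$, there is a finite partition of $\R^n$ into $C^2$ cells such that each subset is a union of cells. The closure of a cell that is not open has measure zero.
\end{thm}

\section{Characterizing Non-identifiability for Generic Data}\label{sec:main}

We call $X$ \emph{generic} if it avoids a certain closed set of measure zero, constructed in Proposition~\ref{prop:family}, which depends only on $L$, $M$, $N$ and $R$. For the Frobenius loss this set lies in an algebraic hypersurface. Data with a joint density are generic with probability one.

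Let $(W,H)$ be a local minimizer with product $S$. Its \emph{residual} is $Y=\nabla_SL(X,S)$. For the three losses, $Y_{ij}$ equals $S_{ij}-X_{ij}$ divided by $1$, $S_{ij}$ and $S_{ij}^2$, respectively. The first-order conditions say that
\begin{align}\label{eq:kkt}
YH^T\ge0,\qquad W^TY\ge0,
\end{align}
with equality on the supports of $W$ and $H$, respectively. We say that $(W,H)$ is \emph{strictly complementary} if all other entries in \eqref{eq:kkt} are positive.

\begin{defn}\label{def:spaces}
For $k\in[R]$, let
\begin{align*}
\cW_k&=\{w\in\R^M:\ \supp w\subset A_k,\ (Y^Tw)_j=0\text{ for all }j\in B_k\},\\
\cH_k&=\{h\in\R^N:\ \supp h\subset B_k,\ (Yh)_i=0\text{ for all }i\in A_k\}.
\end{align*}
The \emph{stress spaces} of $(W,H)$ are
\begin{align*}
\D_W&=\{D\in\R^{R\times R}:\ \text{column $k$ of $WD$ lies in $\cW_k$ for all $k$}\},\\
\D_H&=\{D\in\R^{R\times R}:\ \text{row $k$ of $DH$ lies in $\cH_k$ for all $k$}\}.
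\end{align*}
\end{defn}

Since $w_k\in\cW_k$ and $h_k\in\cH_k$, both stress spaces contain the space $\Diag$ of diagonal matrices. Computing them amounts to finding the null spaces of $2R$ matrices with $R$ columns each.

\begin{defn}\label{def:pinned}
The column $w_l$ is \emph{pinned} if
\[
\Big|\bigcup_{k\in K}A_k\setminus A_l\Big|\ge|K|+1\quad\text{for every nonempty }K\subset[R]\setminus\{l\}.
\]
Pinned rows of $H$ are defined in the same way, using the sets $B_k$.
\end{defn}

This condition can be tested by bipartite matching. For instance, $w_l$ is pinned if $W$ has $R$ rows whose only zero is in position $l$. All columns are pinned if each of them has two rows in which it is the only nonzero column. The condition is a relative of the zero conditions of factor analysis \citep{Reiersol}, where, however, the competing solutions are also required to be sparse.

\begin{thm}\label{thm:main}
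Let $X$ be positive and generic, let $(W,H)$ be a solution, and let $S=WH$.
\begin{enumerate}
\item[] \textbf{Types II and III.} Every solution has product $S$, and
\[
\rank(S)=\rank_+(S)=R .
\]
Hence every solution is $(WQ,Q^{-1}H)$ for an invertible $Q\in\R^{R\times R}$.

\item[] \textbf{Type I, nearby solutions.} Near $(W,H)$, the solutions with the same zeros form a manifold of dimension $\dim(\D_W\cap\D_H)$. The solution $(W,H)$ is locally unique if and only if it is strictly complementary and $\D_W\cap\D_H=\Diag$.

\item[] \textbf{Type I, all solutions.} Every solution $(WQ,Q^{-1}H)$ satisfies
\[
Q\,\Diag\,Q^{-1}\subset\D_W+\D_H .
\]
It also contains, up to scale, every pinned column of $W$ and every pinned row of $H$.
\end{enumerate}
In particular, the NMF of $X$ is unique if $\D_W+\D_H=\Diag$, or if all columns of $W$ are pinned, or if all rows of $H$ are pinned.
\end{thm}

Sections~\ref{sec:families}--\ref{sec:type1} contain the proof, most of which applies to local minimizers as well. We first give three examples, for the Frobenius loss, that mark the limits of the theorem.

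\begin{ex}\label{ex:exact}
\emph{Genericity is needed.} We extend an example of \citet{Laurberg}. Let the columns of $H$ be the six permutations of $(1,2,0)$ and the three permutations of $(1,1,0)$. Put $W=H^T$ and $X=WH$. All columns of $W$ and all rows of $H$ are pinned. Yet $Q=\frac23\mathbf 1\mathbf 1^T-I$ satisfies $Q=Q^T=Q^{-1}$ and $QH\ge0$, so $(WQ,Q^{-1}H)$ is a second solution. \hfill$\square$
\end{ex}

\begin{ex}\label{ex:open}
\emph{Continuous families occur on open sets.} Let $X$ be close to a product of two positive matrices of rank $R$. Its truncated singular value decomposition is then also such a product $WH$. Every $Q$ near the identity gives a solution, and $\D_W=\D_H=\R^{R\times R}$. \hfill$\square$
\end{ex}

\begin{ex}\label{ex:two}
\emph{Two isolated solutions occur on open sets.} Let $R\ge3$ and $M=N=R+1$. Let $T_0=2I+P$, where $P$ is the $R\times R$ cyclic shift, and let $\mathcal Z$ be the set of zero positions of $T_0$. Take $T$ near $T_0$ with the same zeros, and $p,q\in\R^R$ near $\mathbf 1$. Put
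\[
W=\begin{pmatrix}I\\p^T\end{pmatrix},\quad H=T\begin{pmatrix}I&q\end{pmatrix},\quad S=WH,\quad u=\begin{pmatrix}p\\-1\end{pmatrix},\quad v=\begin{pmatrix}q\\-1\end{pmatrix}.
\]
These matrices $S$ fill an open piece of the manifold defined by $\det S=0$ and $S_{ij}=0$ for $(i,j)\in\mathcal Z$. The gradient of the determinant at $S$ is $\det(T)\,uv^T$. Thus $uv^T$ and the matrices $e_ie_j^T$, $(i,j)\in\mathcal Z$, form a basis of the normal space, and the matrices
\[
X=S+c\,uv^T-\sum_{(i,j)\in\mathcal Z}y_{ij}e_ie_j^T,\qquad 0<y_{ij}<c/2,\quad c\text{ small},
\]
fill an open set of positive matrices.

Let $S'$ be a feasible product at least as close to $X$ as $S$ is. It is near $S$ and singular, so $|u^T(S'-S)v|\le C\|S'-S\|^2$ for a constant $C$. Since $S'\ge0$,
\[
\|X-S'\|^2-\|X-S\|^2\ge(1-2Cc)\|S'-S\|^2 .
\]
Hence $S$ is the optimal product.

The positive entries of $T$ are the edges of a cycle of length $2R$ on its rows and columns. A nonnegative rank-one term covers at most two edges, and two only if they are adjacent. So the $R$ terms of a factorization must split $T$ into its rows or into its columns. There are therefore exactly two solutions up to monomial matrices, namely $(W,H)$ and $(WT,T^{-1}H)$.

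Here $W$ is separable, has $R-1$ zeros in each column, and satisfies Definition~\ref{def:pinned} with $|K|$ in place of $|K|+1$. Also $\D_W=\Diag$. So the count in Definition~\ref{def:pinned} is sharp, and the sum in the last criterion of Theorem~\ref{thm:main} cannot be replaced by the intersection or by one summand. \hfill$\square$
\end{ex}

\section{Characterizing the Dependence on the Data}\label{sec:families}

In this section, we show that for generic data every local minimizer can be followed as the data move, and we record the constraints that this imposes.

\begin{defn}\label{def:family}
For a pair $\theta=(W,H)$, let $\F$ be the linear space of pairs $\delta=(\delta_W,\delta_H)$ that vanish wherever $\theta$ vanishes. Define a linear map $\mu$ on $\F$ and, for $Z\in\R^{M\times N}$, a symmetric form $\beta_Z$ on $\F$ by
\[
\mu(\delta)=\delta_WH+W\delta_H,\qquad
\beta_Z(\delta,\delta')=\langle Z,\ \delta_W\delta'_H+\delta'_W\delta_H\rangle .
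\]
A \emph{family} is a $C^2$ map $X\mapsto\theta(X)$ on an open set $U$ with the following properties.
\begin{enumerate}
\item[{[F1]}] There is an open set $\mathcal V$ such that, for each $X\in U$, the pair $\theta(X)$ lies in $\mathcal V$ and minimizes $f_X$ over the feasible pairs in $\mathcal V$.
\item[{[F2]}] The supports of $W$, $H$, $YH^T$ and $W^TY$ are constant on $U$.
\item[{[F3]}] The rank of $\mu$ and the ranks of all submatrices of $W$, $H$, $S$ and $Y$ are constant on $U$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:family}
For $X$ outside a closed set of measure zero, $X$ has full rank and every local minimizer of $f_X$ is the value at $X$ of a family. Moreover, two local minimizers with equal loss lie on two families whose products agree on a neighborhood of $X$.
\end{prop}

\begin{proof}
Consider the tuples $(X,\theta,\theta',\rho)$ in which $\rho>0$ and each of $\theta,\theta'$ minimizes $f_X$ among the feasible pairs within distance $\rho$ of itself. They form a definable set. By Theorem~\ref{thm:cells}, we may partition it into $C^2$ cells on which the supports and ranks in [F2] and [F3] are constant for both pairs, and on which $f_X(\theta)=f_X(\theta')$ holds everywhere or nowhere. The projection of each cell to the $X$ coordinates is a cell. Discard the closures of the projections that are not open, and discard the matrices that are not of full rank. For the Frobenius loss the same construction can be carried out with semialgebraic cells, so the discarded set lies in an algebraic hypersurface.

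By the inductive form of a cell, a $C^2$ section over its projection passes through each of its points. Over a remaining $X$ the projection is open. Restrict the section to a neighborhood of $X$ on which $\rho>2\epsilon$ and both pairs move by less than $\epsilon$, for some $\epsilon>0$. Then [F1] holds with balls of radius $\epsilon$.

Suppose that the two losses are equal at $X$, and hence on this neighborhood. By [F2] and the first-order conditions, the gradient of $X\mapsto f_X(\theta(X))$ is $\nabla_XL(X,S)$. For each of our losses this gradient determines $S$, so the two products agree.
\end{proof}

Now fix a family and a point $X\in U$, and write $\beta=\beta_Y$. A dot denotes the derivative along the family in a direction $\dot X$. We write $\{\dot\theta\}$, $\{\dot S\}$ and $\{\dot Y\}$ for the linear spaces obtained as $\dot X$ varies. We have
\[
\dot\theta\in\F,\qquad \dot S=\mu(\dot\theta),\qquad \dot Y=L_{SS}\dot S+L_{SX}\dot X,
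\]
and the mixed derivative $L_{SX}$ is diagonal and invertible. The first-order conditions give $Y\perp\im\mu$ throughout $U$. Differentiating this relation, we obtain
\begin{align}\label{eq:star}
\langle\dot Y,\mu(\delta)\rangle+\beta(\dot\theta,\delta)=0\qquad\text{for all }\delta\in\F .
\end{align}
The Hessian of $f_X$ on $\F$ is the positive semidefinite form
\begin{align}\label{eq:hess}
G(\delta,\delta')=\langle L_{SS}\,\mu(\delta),\mu(\delta')\rangle+\beta(\delta,\delta').
\end{align}
The space $\ker\beta=\{\delta:\beta(\delta,\cdot)=0\}$ consists of the $\delta$ for which column $k$ of $\delta_W$ lies in $\cW_k$ and row $k$ of $\delta_H$ lies in $\cH_k$, for all $k$.

\begin{prop}\label{prop:calculus}
The following hold at every point of a family.
\begin{enumerate}
\item[(a)] If $\kappa\in\ker\mu$ and $\beta(\kappa,\kappa)=0$, then $\kappa\in\ker\beta$.
\item[(b)] We have $\{\dot S\}=\im\mu$, and hence $\F=\{\dot\theta\}+\ker\mu$. The two summands are orthogonal for $\beta$.
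\item[(c)] Let $Z\perp\im\mu$. For all small $|s|$, the same pair $\theta$ is a local minimizer, with residual $Y+sZ$, for some other data matrix. Consequently, $\beta_Z(\kappa,\cdot)=0$ for every $\kappa$ as in (a).
\item[(d)] We have $\{\dot Y\}^\perp=\mu(\ker\beta)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $G(\kappa,\kappa)=0$. Since $G$ is semidefinite, $0=G(\kappa,\cdot)=\beta(\kappa,\cdot)$. This argument is valid at any local minimizer.

(b) Orthogonality is \eqref{eq:star} with $\delta\in\ker\mu$. Suppose that $\dot S=0$. Then $\dot\theta\in\ker\mu$, so $\beta(\dot\theta,\dot\theta)=0$, and $\dot\theta\in\ker\beta$ by (a). Now \eqref{eq:star} shows that $\dot Y=L_{SX}\dot X$ is orthogonal to $\im\mu$. Thus $\dot X\mapsto\dot Y$ embeds the kernel of $\dot X\mapsto\dot S$ in $(\im\mu)^\perp$, which gives $\dim\{\dot S\}\ge\rank\mu$. Since $\{\dot S\}\subset\im\mu$, the two spaces are equal. The embedding is therefore onto, and we also obtain
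\begin{align}\label{eq:normal}
(\im\mu)^\perp\subset\{\dot Y\}.
\end{align}

(c) By (b) and [F3], the map $X'\mapsto S(X')$ has constant rank. Its level set through $X$ is a manifold of dimension $MN-\rank\mu$. For $X'$ in this level set, $\theta$ has the same loss as $\theta(X')$, so $\theta$ is a local minimizer of $f_{X'}$ by [F1]. Its residual $\nabla_SL(X',S)$ therefore lies in $(\im\mu)^\perp$. Since $L_{SX}$ is invertible and the dimensions agree, these residuals cover a neighborhood of $Y$ in $(\im\mu)^\perp$.

For $\kappa$ as in (a), semidefiniteness of the corresponding Hessians gives $s\beta_Z(\kappa,\kappa)=\beta_{Y+sZ}(\kappa,\kappa)\ge0$ for both signs of $s$. This quantity is therefore zero, and (a) gives $\beta_{Y+sZ}(\kappa,\cdot)=0$. Subtracting $\beta(\kappa,\cdot)=0$ proves the claim.

(d) By \eqref{eq:star}, every $\dot Y$ is orthogonal to $\mu(\ker\beta)$. Conversely, let $Z\perp\mu(\ker\beta)$. The functional $\langle Z,\mu(\cdot)\rangle$ vanishes on $\ker\beta$, so it equals $-\beta(\tau,\cdot)$ for some $\tau\in\F$. Write $\tau=\dot\theta+\kappa$ as in (b). Then
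\[
\beta(\kappa,\kappa)=\beta(\tau,\kappa)=-\langle Z,\mu(\kappa)\rangle=0,
\]
so $\kappa\in\ker\beta$. Comparing with \eqref{eq:star} gives $Z-\dot Y\perp\im\mu$. By \eqref{eq:normal}, $Z\in\{\dot Y\}$.
\end{proof}

We will also use an elementary fact. If a differentiable matrix function $C$ has constant rank, then a null vector $v$ extends differentiably, and $\dot Cv=-C\dot v$. Hence
\begin{align}\label{eq:rank}
Cv=0\ \Longrightarrow\ \dot Cv\in\col(C),\quad\text{that is,}\quad u^T\dot Cv=0\text{ whenever }u^TC=0 .
\end{align}

\begin{cor}\label{cor:null}
At a point of a family, suppose that $u^TS[I,J]=0$ and $S[I,J]v=0$. Then $uv^T\perp\im\mu$. In particular, $h_k^Tv=0$ if $\supp u$ meets $A_k$, and $u^Tw_k=0$ if $\supp v$ meets $B_k$.
\end{cor}

\begin{proof}
By \eqref{eq:rank} and Proposition~\ref{prop:calculus}(b), $uv^T$ is orthogonal to $\{\dot S\}=\im\mu$. This space contains $e_ih_k^T$ for $i\in A_k$ and $w_ke_j^T$ for $j\in B_k$.
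\end{proof}

\section{Characterizing Type II and Type III Non-identifiability}\label{sec:type2}

In this section, we prove that a fitted matrix has no linear dependencies other than those forced by the zeros of its factors. For $I\subset[M]$ and $J\subset[N]$, let
\[
K(I,J)=\{k:\ A_k\cap I\ne\emptyset\text{ and }B_k\cap J\ne\emptyset\}
\]
be the set of terms that contribute to $S[I,J]$.

\begin{thm}\label{thm:rank}
Let $X$ be generic, and let $S$ be the product of any local minimizer. For all $I_0\subset[M]$ and $J_0\subset[N]$, both the rank and the nonnegative rank of $S[I_0,J_0]$ equal
\begin{align}\label{eq:cut}
\min_{I\subset I_0,\ J\subset J_0}\ \Big(|I_0\setminus I|+|J_0\setminus J|+|K(I,J)|\Big).
\end{align}
\end{thm}

\begin{proof}
Spending one term on each deleted row and column shows that the nonnegative rank is at most \eqref{eq:cut}. It remains to show that the rank is at least \eqref{eq:cut}.

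Starting from $S[I_0,J_0]$, repeatedly delete a row or column whose deletion lowers the rank. The process ends at a submatrix $S^\circ=S[I,J]$, of rank $r$, with
\[
\rank S[I_0,J_0]=|I_0\setminus I|+|J_0\setminus J|+r .
\]
Put $K=K(I,J)$. We will show that $|K|=r$. This is clear if $K$ is empty, so assume that it is not.

\emph{Step 1: a projection.} Each row and each column of $S^\circ$ depends linearly on the others. So $S^\circ$ has a left null vector $u$ with support $I$ and a right null vector $v$ with support $J$. Let $W^\circ=W[I,K]$ and $H^\circ=H[K,J]$, so that $S^\circ=W^\circ H^\circ$. We use the same superscript for these submatrices of an element of $\F$.

By Corollary~\ref{cor:null}, $H^\circ$ annihilates every right null vector of $S^\circ$, and $W^\circ$ annihilates every left null vector. Hence both factors have rank $r$, as does their product. It follows that
\[
\R^K=\col(H^\circ)\oplus\ker W^\circ .
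\]
Let $\Pi$ be the projection onto the second summand along the first. Its trace is $|K|-r$, so it suffices to prove that $\Pi_{kk}=0$ for each $k\in K$.

\emph{Step 2: splitting a perturbation.} Let $\delta=\dot\theta+\kappa$ with $\kappa\in\ker\mu$, as in Proposition~\ref{prop:calculus}(b). By \eqref{eq:rank}, $\dot H^\circ v\in\col(H^\circ)$. The terms outside $K$ do not contribute to $\mu(\kappa)[I,J]$, because $\kappa$ has the zeros of $\theta$. Therefore $W^\circ\kappa_H^\circ v=-\kappa_W^\circ H^\circ v=0$. We conclude that
\begin{align}\label{eq:proj}
\kappa_H^\circ v=\Pi\,\delta_H^\circ v .
\end{align}

Fix $k\in K$, and let $\ell(\delta)=(\delta_Hv)_k$. Given $h$ supported in $B_k$ with $h^Tv=1$, split
\[
\eta=(0,e_kh^T)=\dot\theta+\kappa .
\]
Such vectors $h$ exist because $B_k$ meets $J=\supp v$. By \eqref{eq:proj}, $\ell(\kappa)=\Pi_{kk}$. So we need one choice of $h$ for which $\ell(\kappa)=0$.

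\emph{Step 3: two cases.} Suppose first that $v$ is not orthogonal to $\cH_k$. Choose $h\in\cH_k$, so that $\eta\in\ker\beta$. Then $\beta(\kappa,\kappa)=\beta(\eta,\kappa)=0$. By Corollary~\ref{cor:null} and Proposition~\ref{prop:calculus}(c), $\beta_{uv^T}(\kappa,\cdot)=0$. Evaluating at $(e_ie_k^T,0)$ with $i\in A_k\cap I$ gives $u_i\,\ell(\kappa)=0$, and hence $\ell(\kappa)=0$.

Suppose instead that $v\perp\cH_k$. Since $\cH_k$ is the null space of $Y[A_k,B_k]$, the restriction of $v$ to $B_k$ lies in the row space of that matrix. So there is $w$ supported in $A_k$ for which $\xi=(we_k^T,0)$ satisfies $\beta(\xi,\cdot)=\ell$ on $\F$. Split $\xi=\tau+\kappa'$ with $\tau\in\{\dot\theta\}$ and $\kappa'\in\ker\mu$. Since $\xi_H=0$, equation \eqref{eq:proj} gives $\ell(\kappa')=0$. Thus
\[
\beta(\kappa',\kappa')=\beta(\xi,\kappa')=\ell(\kappa')=0,
\]
and $\kappa'\in\ker\beta$ by Proposition~\ref{prop:calculus}(a). Hence $\ell=\beta(\tau,\cdot)$, which vanishes on all of $\ker\mu$. In this case every $h$ works.
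\end{proof}

\begin{cor}\label{cor:type2}
If $X$ is positive and generic, then all solutions have the same product $S$, and $\rank(S)=\rank_+(S)=R$.
\end{cor}

\begin{proof}
The products agree by Proposition~\ref{prop:family}, and the two ranks agree by Theorem~\ref{thm:rank}. Suppose that $\rank_+(S)<R$. Then $S+te_ie_j^T$ is a feasible product for all $t\ge0$ and all $i,j$, so $Y\ge0$. This means that $S\ge X>0$. Since $S\in\im\mu$, we also have $\langle Y,S\rangle=0$, which forces $Y=0$. Then $X=S$ has rank less than $R$, contrary to genericity.
\end{proof}

This proves the first part of Theorem~\ref{thm:main}. For example, the Type II non-identifiability of the Swimmer data disappears almost surely under any positive perturbation that has a density, however small.

\section{Characterizing Type I Non-identifiability}\label{sec:type1}

Throughout this section, $X$ is generic and $\theta=(W,H)$ is a local minimizer whose product $S$ has rank $R$. We place $\theta$ on a family and put
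\[
\K=\{\dot Y\}^\perp=\mu(\ker\beta).
\]
The first description of $\K$ involves only the residual, so all competing minimizers share it. The second can be computed from $\theta$. Applying \eqref{eq:rank} to $Y[A_k,B_k]$ gives
\begin{align}\label{eq:K}
wh^T\in\K\qquad\text{for all }w\in\cW_k,\ h\in\cH_k .
\end{align}
Since $W$ and $H$ have rank $R$, we also have, for any $P\in\R^{R\times R}$,
\begin{align}\label{eq:split}
\mu(\delta)=WPH\ \Longrightarrow\ \delta=(WD_1,D_2H)\text{ with }D_1+D_2=P .
\end{align}
Taking $P=0$, we find
\begin{align}\label{eq:tangent}
\ker\mu\cap\ker\beta=\{(WD,-DH):\ D\in\D_W\cap\D_H\}.
\end{align}

We begin with the factorizations near $\theta$.

\begin{thm}\label{thm:local}
Near $\theta$, the factorizations of $S$ with the same zeros as $\theta$ form a manifold, whose tangent space at $\theta$ is \eqref{eq:tangent}. The pair $\theta$ is locally unique if and only if it is strictly complementary and $\D_W\cap\D_H=\Diag$. In that case, near $\theta$, the excess loss is at least a positive constant times the squared distance to the rescalings of $\theta$.
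\end{thm}

\begin{proof}
Let $\Phi(W',H')=W'H'$. By \eqref{eq:K}, $\Phi$ maps the linear space $\ker\beta$, which contains $\theta$, into $\K$. Its differential at $\theta$ is the restriction of $\mu$, which is onto $\K$. So near $\theta$ the fiber of $\Phi$ in $\ker\beta$ over $S$ is a manifold with tangent space \eqref{eq:tangent}. Conversely, a nearby factorization of $S$ with the same zeros is a local minimizer by [F1]. It has residual $Y$, so the first-order conditions place it in $\ker\beta$. This proves the first claim. It also shows that local uniqueness requires $\D_W\cap\D_H=\Diag$, which we assume from now on.

\emph{Sufficiency.} If $G(\delta,\cdot)=0$, then \eqref{eq:star} and \eqref{eq:hess} give
\[
0=G(\dot\theta,\delta)=-\langle L_{SX}\dot X,\mu(\delta)\rangle\quad\text{for every }\dot X .
\]
So $\mu(\delta)=0$, and then $\delta\in\ker\beta$. By \eqref{eq:tangent}, the kernel of $G$ consists of the infinitesimal rescalings. Remove the rescalings by fixing one positive entry in each column of $W$. Write a nearby feasible pair as $\theta+\delta+\nu$, where $\delta\in\F$ and $\nu\ge0$ is supported on the zeros of $\theta$. If $\theta$ is strictly complementary, Taylor's formula bounds the excess loss below by a positive multiple of $\|\nu\|+\|\delta\|^2$. This gives local uniqueness and the growth bound.

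\emph{Necessity.} Suppose that strict complementarity fails. By symmetry, assume that $W_{ik}=0=(Yh_k)_i$. We claim that $(Yh)_i=0$ for all $h\in\cH_k$.

To see this, split $\eta=(0,e_kh^T)=\dot\theta+\kappa$ with $\kappa\in\ker\mu$. Since $\eta\in\ker\beta$, we have $\beta(\kappa,\kappa)=0$, so $\kappa\in\ker\beta$. Thus $\kappa$ is an infinitesimal rescaling, and $\dot h_k=h+ch_k$ for some $c$. Also $\dot\theta\in\ker\beta$, so $\dot Y\perp\im\mu$ by \eqref{eq:star}. By Proposition~\ref{prop:calculus}(c) and \eqref{eq:kkt}, $((Y+s\dot Y)h_k)_i\ge0$ for small $s$ of both signs. Hence $(\dot Yh_k)_i=0$. By [F2], $(Yh_k)_i$ vanishes along the whole family, so
\[
0=(\dot Yh_k)_i+(Y\dot h_k)_i=(Yh)_i ,
\]
as claimed.

It follows that $Y[A_k\cup\{i\},B_k]$ has null space $\cH_k$, and that it has a left null vector $w$ whose $i$-th entry is $1$. By \eqref{eq:rank}, $wh^T\in\K$ for all $h\in\cH_k$. So the map
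\[
(\theta',t)\mapsto\Phi\big(\theta'+t(we_k^T,0)\big),\qquad \theta'\in\ker\beta,
\]
takes values in $\K$. At $(\theta,0)$ it is a submersion in the variable $\theta'$. By the implicit function theorem, it takes the value $S$ at points $(\theta_t,t)$ with $\theta_t\to\theta$ as $t\to0$. For small $t>0$ we obtain a nonnegative factorization of $S$ whose left factor has the entry $t$ in position $(i,k)$. This is not a rescaling of $\theta$.
\end{proof}

We now turn to minimizers at any distance from $\theta$.

\begin{thm}\label{thm:global}
Let $(W',H')$ be any local minimizer with the same loss as $\theta$. Then $(W',H')=(WQ,Q^{-1}H)$ for an invertible $Q$, and the following hold.
\begin{enumerate}
\item We have $Q\,\Diag\,Q^{-1}\subset\D_W+\D_H$. If $\D_W+\D_H=\Diag$, then $Q$ is monomial.
\item Up to scale, every pinned column of $W$ is a column of $W'$, and every pinned row of $H$ is a row of $H'$.
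\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:family}, the two minimizers lie on families with the same product, and hence with the same residual. Since $\rank(S)=R$, the matrix $Q$ exists.

1. The two families have the same space $\K=\{\dot Y\}^\perp$. By \eqref{eq:K} for the second family, $w_k'(h_k')^T\in\K$. Put $P=Qe_ke_k^TQ^{-1}$. The description of $\K$ by the first family gives
\[
WPH=w_k'(h_k')^T=\mu(\delta)\quad\text{for some }\delta\in\ker\beta .
\]
By \eqref{eq:split}, $P\in\D_W+\D_H$. As $k$ varies, these matrices span $Q\,\Diag\,Q^{-1}$. If each of them is diagonal, then each $Qe_k$ is a multiple of a coordinate vector.

2. The case $R=1$ is trivial. Let $R\ge2$, let $w_l$ be pinned, and put $I_1=[M]\setminus A_l$. Clearly $S[I_1,[N]]$ has rank at most $R-1$. We claim that it has rank $R-1$ even after any one row $i$ is deleted.

Apply Theorem~\ref{thm:rank} with $I_0=I_1\setminus\{i\}$ and $J_0=[N]$. Given $I\subset I_0$ and $J\subset J_0$, let
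\[
K_1=\{k\ne l:\ A_k\cap I=\emptyset\},\qquad K_2=\{k:\ B_k\cap J=\emptyset\}.
\]
Since $w_l$ is pinned, $|I_0\setminus I|\ge|K_1|$. Since the rows of $H$ are independent, $|J_0\setminus J|\ge|K_2|$. Finally, $|K(I,J)|\ge R-1-|K_1|-|K_2|$. Adding these inequalities proves the claim.

Hence $S[I_1,[N]]$ has a left null vector with support $I_1$. Apply Corollary~\ref{cor:null} to the second family. If $w'_k$ does not vanish on $I_1$, then $h'_k$ lies in the row space of $S[I_1,[N]]$, which has dimension $R-1$. Since $H'$ has rank $R$, some $w'_k$ must vanish on $I_1$. The vectors of $\col(S)$ that vanish on $I_1$ form a line, so this $w'_k$ is a multiple of $w_l$. The statement for $H$ follows by transposition.
\end{proof}

Corollary~\ref{cor:type2} and Theorems~\ref{thm:local} and~\ref{thm:global} together prove Theorem~\ref{thm:main}.

\section{Uniqueness for Large Samples}\label{sec:samples}

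The criteria above are checked on a computed solution. In this section, we show that uniqueness can also be predicted from the distribution of the data. We use the Frobenius loss and fix $2\le R<M$.

\begin{defn}
A random vector $x\in\R^M_{>0}$ is \emph{diffuse} if it has a density, $\E\|x\|^2<\infty$, and every nonempty open cone in the positive orthant has positive probability. A subspace $V\subset\R^M$ is \emph{decomposable} if $V=(V\cap\R^T)\oplus(V\cap\R^{[M]\setminus T})$ for some nonempty proper subset $T\subset[M]$.
\end{defn}

Let $\mathcal C$ be the compact set of nonnegative $M\times R$ matrices whose columns sum to one. The population loss is $g(W)=\E\dist(x,\cone(W))^2$.

\begin{thm}\label{thm:samples}
Let $x$ be diffuse, and suppose that no minimizer of $g$ on $\mathcal C$ has a decomposable column space. Let $x_1,x_2,\dots$ be independent copies of $x$. Almost surely, the NMF of $X_N=(x_1,\dots,x_N)$ is unique for all large $N$.
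\end{thm}

\begin{proof}
For $W\in\mathcal C$, let $p$ be the projection of $x$ on $\cone(W)$. If $p=Wh$ with $h\ge0$, then
\begin{align}\label{eq:bound}
\|h\|_1=\|p\|_1\le\sqrt M\,\|x\| .
\end{align}
Fix a minimizer $W$ of $g$, and let $V=\col(W)$. Since $V$ is not decomposable, it contains no coordinate vector and $W$ has no zero row.

\emph{Step 1: $W$ has rank $R$.} Suppose that $Wz=0$ with $z_k\ne0$. Choose $i$ with $W_{ik}>0$, and put $W_t=W+te_ie_k^T$. For each $x$, let $y=p-x$. Let $[a,b]$ be the range of the $k$-th coordinate over all $h\ge0$ with $Wh=p$. For every $c\in[a,b]$,
\[
\dist(x,\cone(W_t))^2\le\|y+tce_i\|^2=\|y\|^2+2tcy_i+t^2c^2 .
\]
Choosing the better endpoint separately for $t$ and for $-t$, and using \eqref{eq:bound}, we get
\[
g(W_t)+g(W_{-t})\le2g(W)-2|t|\,\E\big[(b-a)|y_i|\big]+O(t^2).
\]
On an open cone around the positive vector $W\mathbf 1$, the point $p$ is the orthogonal projection of $x$ on $V$, and it has a representation with $h>0$. On this cone $b>a$. Also $y_i\ne0$ almost surely there, because $e_i\notin V$. So the expectation is positive. For small $|t|$ both $W_t$ and $W_{-t}$ are nonnegative, and normalizing their columns does not change $g$. This contradicts the minimality of $W$.

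\emph{Step 2: each facet receives data.} Let $w_1^*,\dots,w_R^*\in V$ be the basis dual to the columns of $W$. Suppose that $w_l^*\ge0$. Then every $w_k$ with $k\ne l$ vanishes on its support, and $V=\R w_l^*\oplus\mathrm{span}\{w_k:k\ne l\}$ is decomposable. So $w_l^*$ has a negative entry, and there is a positive vector $z$ with $\langle w_l^*,z\rangle<0$.

Consider the positive point $x^{(l)}=\sum_{k\ne l}w_k+\epsilon z$. For small $\epsilon>0$, its least squares fit $p$ by the columns $w_k$, $k\ne l$, has positive coefficients. Moreover,
\[
\langle w_l,\,x^{(l)}-p\rangle=\epsilon\langle w_l^*,z\rangle/\|w_l^*\|^2<0 .
\]
These are strict optimality conditions for nonnegative least squares. They persist for all $W'$ in a neighborhood of $W$ and all points in an open cone $O_l$ around $x^{(l)}$. For such $W'$, the optimal coefficient vector of a point in $O_l$ has support exactly $[R]\setminus\{l\}$.

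\emph{Step 3: samples.} Cover the compact set of minimizers of $g$ by finitely many of these neighborhoods, each with its cones $O_1,\dots,O_R$. By \eqref{eq:bound}, $\dist(x,\cone(W))^2$ is Lipschitz on $\mathcal C$ with constant $O(\|x\|^2)$. The strong law of large numbers, applied on finite nets, shows that the empirical loss converges to $g$ uniformly on $\mathcal C$ almost surely.

Thus, almost surely and for all large $N$, every empirical minimizer lies in one of the neighborhoods, each of the finitely many cones contains at least $R$ samples, and $X_N$ is generic. Take a solution for $X_N$ with its left factor in $\mathcal C$. For each $l$, its right factor has $R$ columns whose only zero is in position $l$. So all rows of the right factor are pinned, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{cor}\label{cor:noise}
Let $W_0\ge0$ have rank $R$ and a column space that is not decomposable. Let $h\ge0$ be a random vector with $\E hh^T$ finite and invertible. There is $\epsilon>0$ such that the conclusion of Theorem~\ref{thm:samples} holds for every diffuse $x$ with $\E\|x-W_0h\|^2\le\epsilon$.
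\end{cor}

\begin{proof}
Let $W$ minimize $g$, and let $P$ be the orthogonal projection on $\col(W)$. Since $g(W)\le g(W_0)\le\epsilon$, we have
\[
\lambda_{\min}(\E hh^T)\,\|(I-P)W_0\|_F^2\le\E\|(I-P)W_0h\|^2\le4\epsilon .
\]
For small $\epsilon$, the space $\col(W)$ therefore has dimension $R$ and is close to $\col(W_0)$. A subspace is decomposable exactly when its projection commutes with a nontrivial coordinate projection, and this is a closed condition.
\end{proof}

For example, take $W_0$ and $h$ strictly positive, and add independent exponential noise with a small mean to each entry. The noiseless samples have an $R^2$-dimensional set of factorizations. The noisy samples eventually have just one, up to permutation and scaling.

\section{Discussion}

Genericity of the data does not make the fitted factors generic, but it constrains them strongly. Of the three types described by \citet{PDV}, only Type I remains, and the residual carries information about it that the fitted matrix alone does not. We close with some consequences and limitations.

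\subsection{Searching for Alternate Solutions}
Random restarts are a common way to look for non-uniqueness. For generic data, two runs that end at local minimizers of equal loss have the same product. If that product has rank $R$ and one run meets a uniqueness criterion of Theorem~\ref{thm:main}, then the two runs also have the same factors, up to a monomial matrix. Any other factorization of that product is then not a local minimizer, so it can be improved. When $\D_W\cap\D_H$ is larger than $\Diag$, its elements give directions that are tangent to curves of alternate factorizations. None of these tests certifies that a local minimizer is a global one.

\subsection{The Remaining Case}
Our test for local uniqueness is necessary and sufficient, while our tests for global uniqueness are only sufficient. The stress spaces leave one case undecided: a strictly complementary solution for which their intersection is $\Diag$ and their sum is larger. Example~\ref{ex:two} shows that a distant solution can then exist. Theorem~\ref{thm:global} confines the search for it to the rank-one idempotents in $\D_W+\D_H$. We do not know the complexity of this search.

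\subsection{Uniqueness and Recovery}
A unique NMF need not be the model that generated the data. In Corollary~\ref{cor:noise} with $W_0>0$, the cone of $W_0$ can be enlarged inside the orthant, and this strictly lowers $g$. The unique solutions therefore do not converge to $W_0$. Agreement between runs shows that the optimization problem is well posed, but it may be the noise that selects the parts. It would be useful to quantify the sample size in Theorem~\ref{thm:samples} and the growth constant in Theorem~\ref{thm:local}, since these determine how firmly the selection is made.

\end{document}
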